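# A short proof of the comparison theorem for the preconditioned SOR method for L-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Li and Huang compared the SOR method, $0<w\le1$, with its version preconditioned by an upper bidiagonal matrix $I+S$. Their theorem concerns L-matrices with unit diagonal, no zero on the first subdiagonal and $a_{1n}\ne0$, for which $S\neq0$ and the preconditioned diagonal is positive. It states that the spectral radius strictly decreases, is unchanged or strictly increases, according as it was below, equal to or above 1. We prove the full theorem from one nonnegative eigenvector and forward substitution. The proof uses no irreducibility and needs no separate treatment of the Gauss-Seidel case.

**Key-Words:** L-matrix; SOR method; Preconditioner; Comparison theorem; Spectral radius

## 1 Introduction

Consider a linear system

$$Ax=b,\qquad A=(a_{ij})=I-L-U\in\mathbb R^{n\times n},\quad n\ge2,$$

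with $L$ strictly lower triangular and $U$ strictly upper triangular. The SOR method with parameter $w$ has the iteration matrix

$$T_w=M^{-1}N,\qquad M=I-wL,\quad N=(1-w)I+wU. \tag{1}$$

The choice $w=1$ gives the Gauss-Seidel method. To reduce the spectral radius $\rho(T_w)$, one may apply the method to $PAx=Pb$ instead. We take $P=I+S$, where

$$S_{i,i+1}=-a_{i,i+1}/\alpha_i,\qquad \alpha_i\ge1\quad(1\le i<n), \tag{2}$$

and all other entries of $S$ vanish. For $\alpha_i=1$ this preconditioner is due to Gunawardena, Jain and Snyder [2]. Versions with parameters were studied in [3, 4], and more general preconditioners in [5, 6].

The main theorem of Wu, Li and Huang [1, Theorems 1 and 2] compares the two spectral radii. It is Theorem 1 below. The non-strict inequalities follow from a short identity once a positive eigenvector is available, so the difficulty lies in positivity and strictness. In [1] both are derived from lemmas asserting that the two iteration matrices are irreducible. These lemmas fail at $w=1$, where both matrices have a zero first column.

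The closest work known to us that covers $w=1$ is that of Song [6, Theorem 3.3], which treats the AOR method and many more preconditioners. The shortest route we know from its lemmas to Theorem 1 is the following.

1. Show that an irreducible L-matrix gives a positive spectral radius, and that the right and left Perron vectors have suitable positivity properties [6, Lemma 2.8]. The case $w=1$ rests on a further result [6, Lemma 2.7].
2. Check that $A$ and $PA$ are irreducible. For $n=2$, $\alpha_1=1$, the matrix $PA$ is reducible and has to be treated separately.
3. Pair a right Perron vector of the original iteration with a left Perron vector of the preconditioned one [6, Lemma 2.11].

The proof given here needs no irreducibility, no second eigenvector and no exceptional cases. It replaces them by one observation: forward substitution carries a positive entry down to position $n$, the corner entry $a_{1n}$ returns it to position 1, and a second substitution spreads it to every position.

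The starting identity (6) is not new; see [1] and [6, Lemma 3.2]. Multiplying by powers of $I+B$ to make a vector inequality strict is Wielandt's device for an irreducible matrix $B$ [7]. Our contribution is to show that a single such factor suffices here, even when the iteration matrix is reducible.

## 2 Preliminaries

Inequalities between vectors or matrices are entrywise. In particular, $x>0$ means that every entry of $x$ is positive.

**Definition 1** An L-matrix is a real square matrix with positive diagonal entries and nonpositive off-diagonal entries.

From Perron-Frobenius theory we quote only the following textbook fact.

**Lemma 1** [8, Theorem 2.20] If $B\ge0$ is square, then $Bg=\rho(B)g$ for some nonzero $g\ge0$.

We also use the classical Collatz-Wielandt bounds, in their non-strict form.

**Lemma 2** Let $B\ge0$ be square.

(a) If $Bu\ge cu$ for some nonzero $u\ge0$, then $\rho(B)\ge c$.

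(b) If $Bu\le cu$ for some $u>0$, then $\rho(B)\le c$.

**Proof:** We may assume $c\ge0$. Iterating the hypothesis gives $\|B^k\|_\infty\ge c^k$ in (a), and $\|B^k\|_\infty\le c^k\max_i u_i/\min_i u_i$ in (b). Take $k$th roots and let $k\to\infty$. □

**Lemma 3** Let $B$ be a lower triangular L-matrix with $b_{i+1,i}\ne0$ for all $i<n$. Let $g\ge0$ and $u=B^{-1}g$. Then $u\ge0$, and

(a) if $g\ne0$, then $u_n>0$;

(b) if $g_1>0$, then $u>0$.

**Proof:** Forward substitution reads $b_{ii}u_i=g_i+\sum_{j<i}|b_{ij}|u_j$. Hence $u\ge0$ by induction, and $u_i>0$ whenever $g_i>0$ or $u_{i-1}>0$. □

## 3 The preconditioned SOR method

Write $PA=\bar D-\bar L-\bar U$, with $\bar D$ diagonal, $\bar L$ strictly lower triangular and $\bar U$ strictly upper triangular. The preconditioned iteration matrix is

$$\bar T_w=\bar M^{-1}\bar N,\qquad \bar M=\bar D-w\bar L,\quad \bar N=(1-w)\bar D+w\bar U. \tag{3}$$

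The matrix $SL$ is lower triangular. Its diagonal part $\Delta$ has entries $a_{i,i+1}a_{i+1,i}/\alpha_i$ for $i<n$, and $0$ for $i=n$. Expanding $(I+S)(I-L-U)$ gives

$$\bar D=I-\Delta,\qquad \bar L=L+(SL-\Delta),\qquad \bar U=(U-S)+SU. \tag{4}$$

Substituting (4) into (3), we obtain

$$PM=\bar M+E,\qquad PN=\bar N+E,\qquad\text{where } E=S+(1-w)\Delta. \tag{5}$$

**Theorem 1** Let $0<w\le1$ and $\alpha_i\ge1$ for $1\le i<n$. Let $A=I-L-U$ be an L-matrix such that

(H1) $a_{i+1,i}\ne0$ for all $i<n$, and $a_{1n}\ne0$;

(H2) $a_{i,i+1}a_{i+1,i}<\alpha_i$ for all $i<n$, and at least one of these products is nonzero.

Then

1. $\rho(\bar T_w)<\rho(T_w)$ if $\rho(T_w)<1$;
2. $\rho(\bar T_w)=\rho(T_w)$ if $\rho(T_w)=1$;
3. $\rho(\bar T_w)>\rho(T_w)$ if $\rho(T_w)>1$.

**Proof:** The hypotheses give $0\le S\le U$, $S\ne0$, $E\ge S$, $N\ge0$ and $N_{1n}>0$. By (4), the diagonal of $\bar D$ is positive, $\bar L\ge L$ and $\bar N\ge0$. Thus Lemma 3 applies to both $M$ and $\bar M$.

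Put $\lambda=\rho(T_w)$. The matrix $NM^{-1}$ is nonnegative and similar to $T_w$, so Lemma 1 gives a nonzero $g\ge0$ with $NM^{-1}g=\lambda g$. Let $x=M^{-1}g\ge0$. Then $x_n>0$ by Lemma 3(a), so $\lambda g_1=(Nx)_1\ge N_{1n}x_n>0$. Hence $g_1>0$, and $x>0$ by Lemma 3(b).

Multiplying $Nx=\lambda Mx$ by $\bar M^{-1}P$ and using (5), we get

$$\bar T_wx=\lambda x+(\lambda-1)v,\qquad v=\bar M^{-1}Ex\ge0. \tag{6}$$

Now multiply (6) by $I+\bar T_w$. With $y=x+\bar T_wx>0$, this gives

$$\bar T_wy=\lambda y+(\lambda-1)h,\qquad h=v+\bar T_wv=\bar M^{-1}(Ex+\bar Nv). \tag{7}$$

Since $Ex\ne0$, Lemma 3(a) gives $v_n>0$. Since $E+\bar N=PN\ge N$, at least one of $E_{1n}$ and $\bar N_{1n}$ is positive. Therefore

$$(Ex+\bar Nv)_1\ge E_{1n}x_n+\bar N_{1n}v_n>0,$$

and $h>0$ by Lemma 3(b).

By (7) and Lemma 2, $\rho(\bar T_w)$ lies between the smallest and the largest of the numbers

$$\lambda+(\lambda-1)\,h_i/y_i,\qquad i=1,\dots,n.$$

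These are all less than $\lambda$ if $\lambda<1$, all equal to $\lambda$ if $\lambda=1$, and all greater than $\lambda$ if $\lambda>1$. □

**Remark 1** Condition (H2) is the index-set condition of [1], the nonempty set being $\{i: a_{i,i+1}a_{i+1,i}>0\}$. So Theorem 1 is [1, Theorem 2], and for $\alpha_1=\dots=\alpha_{n-1}=1$ it is [1, Theorem 1]. Nonsingularity of $A$ is not needed.

Taking $w=1$ yields [1, Corollaries 1 and 2].

**Corollary 1** For $A$ and $\alpha_i$ as in Theorem 1, its three conclusions hold for the Gauss-Seidel matrices $T_1$ and $\bar T_1$.

For completeness we also derive the dependence on $w$ stated in [1, Theorems 3 and 4]. The inequality $0<\rho(\bar T_{w_2})$ asserted there is false in one degenerate case, which we identify.

**Theorem 2** Let $A$ and $\alpha_i$ be as in Theorem 1, with $A$ nonsingular and $A^{-1}\ge0$. If $0<w_1<w_2\le1$, then

$$\rho(\bar T_{w_2})<\rho(\bar T_{w_1})<1.$$

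Moreover $\rho(\bar T_{w_2})>0$, except when $n=2$ and $\alpha_1=w_2=1$, in which case $\bar T_{w_2}=0$.

**Proof:** For any $w\in(0,1]$, the vectors in the preceding proof satisfy $wAx=(M-N)x=(1-\lambda)g$. Hence $0<wx=(1-\lambda)A^{-1}g$, which forces $\lambda<1$. By Theorem 1, $\mu_j=\rho(\bar T_{w_j})<1$ for $j=1,2$.

Put $B_j=\bar D/w_j-\bar L$ and $c=1/w_1-1/w_2>0$. Then $B_1^{-1}\ge0$ by Lemma 3, and

$$\bar T_{w_j}=I-B_j^{-1}PA,\qquad B_2=B_1-c\bar D,\qquad B_1^{-1}\bar D=w_1(I+B_1^{-1}\bar L)\ge w_1I.$$

Choose a nonzero $u\ge0$ with $\bar T_{w_2}u=\mu_2u$, that is, $PAu=(1-\mu_2)B_2u$. Then

$$\bar T_{w_1}u=\mu_2u+c(1-\mu_2)B_1^{-1}\bar Du\ge[\mu_2+cw_1(1-\mu_2)]u,$$

so $\mu_1>\mu_2$ by Lemma 2(a).

Finally let $w=w_2$. If $w_2<1$, then $\bar N_{nn}>0$. If $n\ge3$ or $\alpha_1>1$, then $\bar N_{1n}>0$ by (4). In either case Lemma 3(a) gives $(\bar T_{w_2})_{nn}>0$, and Lemma 2(a), applied to the last unit vector, gives $\mu_2>0$. In the remaining case $S=U$ and $SU=0$, so $\bar N=0$. □

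**Remark 2** Under the hypotheses of Theorem 2, $w=1$ is the unique minimizer of $\rho(\bar T_w)$ on $(0,1]$.

## 4 Numerical example

The following exact example shows the purpose of the step from (6) to (7). Let $w=\alpha_1=\alpha_2=1$, $t>0$ and

$$A=\begin{bmatrix}1&0&-t\\-1&1&-\frac12\\0&-1&1\end{bmatrix}.$$

Conditions (H1) and (H2) hold, and

$$T_1=\begin{bmatrix}0&0&t\\0&0&t+\frac12\\0&0&t+\frac12\end{bmatrix},\qquad \bar T_1=\begin{bmatrix}0&0&t\\0&0&2t\\0&0&2t\end{bmatrix}.$$

Both iteration matrices are reducible. With $\lambda=t+\frac12$, the vectors of the proof are

$$x=(t,\lambda,\lambda)^T,\qquad v=(0,\lambda,\lambda)^T,\qquad h=\lambda\,(t,\,1+2t,\,1+2t)^T.$$

Because $v_1=0$, Lemma 2 applied to (6) gives no strict inequality. Because $h>0$, it does give one when applied to (7), provided $\lambda\ne1$. Table 1 shows that all three cases occur. In the middle row $A$ is singular, as it must be when $\lambda=1$.

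| $t$ | $\rho(T_1)$ | $\rho(\bar T_1)$ |
|---|---|---|
| $1/4$ | $3/4$ | $1/2$ |
| $1/2$ | $1$ | $1$ |
| $1$ | $3/2$ | $2$ |

Table 1. The three cases of Theorem 1

## 5 Conclusion

The comparison theorem of Wu, Li and Huang has been proved under its original hypotheses by a single argument for all $0<w\le1$, $\alpha_i\ge1$ and $n\ge2$. Forward substitution supplies both the positive eigenvector and the strict inequalities. The irreducibility lemmas of the original proof are therefore unnecessary, and the gap they leave at $w=1$ does not arise.
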